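# Almost all rankings near mutual complete dependence are nearly monotone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutually completely dependent random variables can imitate every copula, even that of independence. The Sobolev measure $\omega$ of Siburg and Stoimenov recognizes them nevertheless, and its square is estimated by the mean $\omega_n^2$ of the two directed Chatterjee coefficients. We determine the shape of a permutation drawn uniformly from those with $\omega_n^2\ge 1-\varepsilon$, as first $n\to\infty$ and then $\varepsilon\to0$.

Its copula obeys a large deviation principle of speed $n\varepsilon$. The rate is finite exactly at the shuffles of Min, and equals $\kappa(N-1)$ at a shuffle with $N$ pieces, for a constant $\kappa>0$. Hence almost all of these permutations are close to the identity or to the reversal. Their rescaled residuals have the limiting density $\frac34\operatorname{sech}^4$. If only one of the two coefficients is constrained, the copula converges to independence instead.

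*Key words:* Mutual complete dependence, Monotone dependence, Shuffle of Min, Chatterjee's coefficient, Large deviations, Sobolev inequality

*2020 MSC:* primary 62H20; secondary 60F10, 05A05, 49J45.

## 1 Introduction

Consider random variables $X$ and $Y$ with continuous distribution functions and copula $C$. They are *mutually completely dependent* (m.c.d.) when each is almost surely a Borel function of the other. They are *monotone dependent* when $C$ is one of $C^+(u,v)=\min(u,v)$ and $C^-(u,v)=\max(u+v-1,0)$. Independence corresponds to $P(u,v)=uv$.

Both notions have been proposed as the opposite of independence. Kimeldorf and Sampson [12] found that m.c.d. pairs can converge in law to an independent pair, and therefore favored monotone dependence. In fact, the shuffles of Min, which are m.c.d. copulas carried by finitely many line segments, are uniformly dense among all copulas [14]. Schweizer and Wolff's measure $\sigma=12\int|C-P|$ is maximal only at $C^\pm$ [19]. Siburg and Stoimenov [20] took the other side. They showed that

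$$\omega^2=3\int_{[0,1]^2}|\nabla C|^2-2 \tag{1}$$

vanishes exactly at independence and equals $1$ exactly for m.c.d. pairs.

The quantity (1) is the mean of the two directed coefficients of [10]. If $\pi\in S_n$ sends the $X$-ranks of an i.i.d. sample to its $Y$-ranks, Chatterjee's theorem [8] thus shows that $\omega^2$ is the almost sure limit of

$$\omega_n^2=\frac{\xi_n(\pi)+\xi_n(\pi^{-1})}2,\qquad \xi_n(\pi)=1-\frac3{n^2-1}\sum_{i<n}|\pi(i+1)-\pi(i)|. \tag{2}$$

Because shuffles are dense, a value of $\omega_n^2$ near $1$ excludes no shape of the rank plot. Density says nothing, however, about *how many* rankings have each shape. We count them, and the count reconciles the two positions.

All results concern the limit $n\to\infty$ followed by $\varepsilon\to0$. We show that the proportion of permutations with $\omega_n^2\ge1-\varepsilon$ is

$$\Big(\frac{e\varepsilon}2\Big)^n e^{-(\kappa+o(1))n\varepsilon}, \tag{3}$$

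where $\kappa\in(0,\infty)$ is defined by a variational problem. Among these, the proportion whose copula is near $C$ behaves, in the sense of large deviations, like

$$e^{-\kappa(N(C)-1)\,n\varepsilon}. \tag{4}$$

Here $N(C)$ is the number of pieces of $C$ if $C$ is a shuffle of Min, and $N(C)=\infty$ otherwise. The shuffles are therefore exactly the shapes of finite cost, and every additional piece has the same price. In particular, almost all rankings that look m.c.d. are nearly monotone. We also find the limit law of their residuals. The effect needs both directions: given only $\xi_n(\pi)\ge1-\varepsilon$, the copula converges to $P$.

These are statements about counting or, equivalently, about independent data conditioned on a large value of $\omega_n^2$. They do not concern samples from a fixed m.c.d. law.

Large deviations for the copula of a uniform permutation were established in [11, 16, 22], and conditioning on pattern densities is studied in [3, 11]. Those results do not apply to (2), which is not a continuous function of the copula. Zhang [23] proved that, under independence, $\xi_n(\pi)$ and $\xi_n(\pi^{-1})$ are asymptotically independent at the Gaussian scale. For descents and inverse descents, independence holds even at the large deviation scale [1].

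Our first step is a standard count of types, which leads to an entropy of the same form as Bowen's $F$-function [4]. We claim no novelty for this step. The work lies in the resulting nonconvex variational problem, whose leading term does not distinguish between copulas. We resolve it to the next order. The tools are the sharp Sobolev inequality of Sz.-Nagy [21], its stability in the manner of [2, 7], and the duality between norm and entropy inequalities (compare [6]). Cutting a configuration where it has little mass is an idea from [13], and a limit functional that counts defects is familiar from [15].

Section 2 reduces the count to a variational problem, and Section 3 rewrites that problem in terms of a local energy. Section 4 describes the configurations of bounded energy. The main theorems are in Section 5, followed by examples and the one-sided case in Section 6.

## 2 Basic properties of random ranks

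The set $\mathfrak C$ of copulas carries the uniform metric. It is compact, and convergence in it is weak convergence of the associated measures. For $\pi\in S_n$, the copula $C_\pi$ spreads mass $1/n$ uniformly over each square $[\frac{i-1}n,\frac in]\times[\frac{\pi(i)-1}n,\frac{\pi(i)}n]$. We write $\Pr$ for the uniform law on $S_n$, and $\Pr_\varepsilon$ for this law conditioned on $\omega_n^2\ge1-\varepsilon$. Entropy and mutual information are denoted by $H$ and $I$.

**Definition 1** *A copula is a shuffle of Min if it is carried by finitely many segments of slope $\pm1$ whose projections to either axis have disjoint interiors. The least number of segments is denoted by $N(C)$. For all other copulas, $N(C)=\infty$.*

Only $C^+$ and $C^-$ have $N=1$. The closed segments of a minimal representation are disjoint. Indeed, two segments that meet must share an endpoint. Opposite slopes would make their projections overlap, and equal slopes would allow them to be merged.

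**Definition 2** *A state is a pair $\mu$ of probability measures on $[0,1]^3$, written as the laws of $(U,V,V')$ and $(V,U,U')$, such that $(U,V)$ and $(U,V')$ under the first law, and $(U,V)$ and $(U',V)$ under the second, all have the same copula $C_\mu$ as their distribution function. Put*

$$J(\mu)=I(U;V)+I(V;V'\mid U)+I(U;U'\mid V),\qquad D(\mu)=E|V-V'|+E|U-U'|. \tag{5}$$

*For a pair of probability measures that is not a state, put $J=\infty$.*

Let $\mu^\pi$ consist of the empirical measure of the points $(i,\pi(i),\pi(i+1))/n$, with $\pi(n+1)=\pi(1)$, and of the same measure for $\pi^{-1}$. Then

$$\omega_n^2=1-\tfrac32D(\mu^\pi)+O(1/n). \tag{6}$$

If $\pi_n\in S_n$ and $\mu^{\pi_n}\to\mu$ weakly, then $\mu$ is a state and $C_{\pi_n}\to C_\mu$.

**Proposition 3** *The function $J$ is lower semicontinuous. Under $\Pr$, the pairs $\mu^\pi$ satisfy the large deviation principle with speed $n$ and rate $J$.*

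**PROOF.** Fix a state $\mu$ and cut $[0,1]$ into $k$ equal intervals, where $k$ is a power of two. Let $A,B,A',B'$ index the intervals containing $U,V,U',V'$, and let $p(\mu)$ be the resulting pair of probability arrays. For these discrete variables, the first expression in (5) equals

$$J_k=H(A,B)-H(B'\mid A,B)-H(A'\mid A,B)=I(B';A,B)+I(A';A,B)-I(A;B).$$

Mutual information converges under refinement, and $J_k\ge I(A;B)$. Hence $J_k\to J(\mu)$, also when $I(U;V)=\infty$.

The intervals divide $\{1,\dots,n\}$ into $k$ blocks. For each block $a$, list the blocks of $\pi(i)$ as $i$ runs through $a$, and call this a column word. Define row words from $\pi^{-1}$ in the same way. A system of words comes from a permutation exactly when, for all $a,b$, the number $n_{ab}$ of letters $b$ in column word $a$ equals the number of letters $a$ in row word $b$. It then comes from $\prod n_{ab}!$ permutations. Its probability is therefore $\exp(-nH(A,B)+o(n))$, with the entropy computed from the empirical frequencies.

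At most $\exp(nH(B'\mid A,B)+o(n))$ systems of column words have given transition counts. This holds because, given their first letters, they are equally likely under the Markov chains defined by those counts. Rows are treated alike, and there are only polynomially many arrays of counts. This proves the upper bound in

$$\lim_{\eta\to0}\lim_{n\to\infty}\frac1n\log\Pr\big(|p(\mu^\pi)-p(\mu)|<\eta\big)=-J_k, \tag{7}$$

where the inner limit stands for either the upper or the lower limit.

For the lower bound we may assume that the arrays are positive, by mixing in a small multiple of the uniform arrays. Given $A=a$, the law of $(B,B')$ defines a stationary irreducible Markov chain. Typical sequences of these chains supply $\exp(nH(B'\mid A,B)-o(n))$ systems of column words whose frequencies are correct up to $o(1)$. The same holds for rows. Fix integers $n_{ab}$ that are within $O(1)$ of $n$ times the probabilities of $(A,B)$ and whose margins are the block sizes. Changing $o(n)$ letters enforces these counts, and each outcome arises from at most $e^{o(n)}$ systems. This proves (7).

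The map $p$ is continuous at $\mu$. Conversely, every neighborhood of $\mu$ contains $\{|p-p(\mu)|<\eta\}$ for all large $k$ and suitable $\eta=\eta(k)$. So the upper and lower exponential rates of small neighborhoods of $\mu$ tend to $-J(\mu)$. A pair that is not a state has a neighborhood which eventually contains no $\mu^\pi$. On a compact space, these local estimates imply both assertions [9, Theorem 4.1.11]. □

From now on, put

$$L=\frac3{2\varepsilon},\qquad \mathcal S_L=\{\text{states with }D\le 1/L\},\qquad \Phi_L(\mu)=L\Big(J(\mu)-\log\frac{4L}{3e}\Big). \tag{8}$$

**Corollary 4** *Fix $\varepsilon\in(0,1)$. For $\mathcal A\subset\mathfrak C$, let $j(\mathcal A)=\inf\{J(\mu):\mu\in\mathcal S_L,\ C_\mu\in\mathcal A\}$. Then*

$$\frac1n\log\Pr(C_\pi\in\mathcal A,\ \omega_n^2\ge1-\varepsilon)$$

*has upper limit at most $-j(\mathcal A)$ if $\mathcal A$ is closed, and lower limit at least $-j(\mathcal A)$ if $\mathcal A$ is open. Under $\Pr_\varepsilon$, the distance from $\mu^\pi$ to the set of minimizers of $J$ on $\mathcal S_L$ tends to zero in probability.*

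**PROOF.** Let $\mathcal A$ be closed. By (6) and compactness, the event eventually forces $\mu^\pi$ into any given neighborhood of $\{\mu\in\mathcal S_L:C_\mu\in\mathcal A\}$. Lower semicontinuity gives the upper bound.

The lower bound is immediate for states with $D<1/L$. Given any state with finite $J$, form a second one with the same copula by drawing $V'$ independently of $V$ given $(U,B)$, and $U'$ independently of $U$ given $(V,A)$. It has finite $J$ and $D\le2/k$. Since $J$ is convex among states with a common copula, a small admixture of this state makes the constraint strict at arbitrarily small cost.

In particular, $j(\mathfrak C)<\infty$. The last assertion follows by applying the upper bound argument outside a neighborhood of the minimizers. □

## 3 An energy for densities

A *density* on $\mathbb R$ will mean a nonnegative integrable function $m$ with finite second moment. Its mass $|m|$ is arbitrary, and $m[j]$ denotes its mass on $[j,j+1)$. Let $K$ be convolution with $e^{-|y|}$, and put

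$$w=\frac{\sqrt3}2\operatorname{sech}^2,$$

so that $w^2=\frac34\operatorname{sech}^4$ is a probability density. Its variance is less than $1$.

**Definition 5** *For a density $m$, let*

$$W(m)=\min_\nu\iint\Big(|y-y'|+\log\frac{\nu(y,y')}{m(y)m(y')}\Big)\nu(y,y')\,dy\,dy',\qquad G(m)=W(m)+\frac12\int m\log\frac{3m}4, \tag{9}$$

*where $\nu\ge0$ has both marginals equal to $m$. Set $W(0)=G(0)=0$.*

We use the basic theorem of entropic optimal transport; see [18] and [17, Theorem 4.2]. It states that, for a nonnegative cost integrable under the product of the marginals, the minimizer is unique, and its density with respect to that product is $\exp(f(y)+g(y')-\text{cost})$ with $f,g$ integrable under the marginals. By symmetry, the minimizer in (9) is thus

$$\nu_m(y,y')=\varphi_m(y)\varphi_m(y')e^{-|y-y'|},\qquad\log(\varphi_m/m)\in L^1(m).$$

Being unique, it depends measurably on $m$. The inequality $s\log(s/t)\ge s-t$ gives

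$$W(m)\ge2\int m\log\frac\varphi m+|m|-\langle\varphi,K\varphi\rangle \tag{10}$$

whenever $\varphi\ge0$ and $\log(\varphi/m)\in L^1(m)$. Equality holds for $\varphi=\varphi_m$.

The mass of $\nu_m$ on $[j,j+1)^2$ is at most $m[j]$, so $\varphi_m[j]^2\le e\,m[j]$. Hence $\varphi_m$ is integrable and, for any densities $m$ and $r$,

$$\int_i^{i+1}\!\!\int_j^{j+1}\varphi_m(y)\varphi_r(y')e^{-|y-y'|}\,dy'\,dy\le e^{2-|i-j|}\sqrt{m[i]\,r[j]}. \tag{11}$$

Finally, (9) shows that

$$G(m)=|m|\,G(m/|m|)-\tfrac12|m|\log|m|. \tag{12}$$

**Lemma 6** *There is $\alpha>0$ such that every density of mass one satisfies*

$$G(m)\ge\alpha\min_a\|\sqrt m-w(\cdot-a)\|_2^2. \tag{13}$$

*Moreover, $G(w^2)=0$ and $\iint|y-y'|\,\nu_{w^2}=\frac12$.*

**PROOF.** Write $\|u\|^2=\int(u'^2+u^2)$. We need the inequality

$$\|u\|^2-S\|u\|_4^2\ge\alpha_0\inf_{\lambda,a}\|u-\lambda\operatorname{sech}(\cdot-a)\|^2,\qquad S=\frac4{\sqrt3}, \tag{14}$$

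for $u\in H^1(\mathbb R)$ and some $\alpha_0>0$. For completeness we recall the argument of [2].

Let $S$ be the infimum of $\|u\|^2$ subject to $\|u\|_4=1$, and take a minimizing sequence. Since $1\le\|u\|_\infty\|u\|_2$, a subsequence of translates has a nonzero weak limit $u$. With $t=\|u\|_4^4$, the Brezis–Lieb lemma [5] gives $S\ge S(\sqrt t+\sqrt{1-t})$. So $t=1$ and the convergence is strong. The limit solves $u-u''=Su^3$ and is therefore a multiple of a translate of $\operatorname{sech}$. This yields $S=4/\sqrt3$.

By this compactness, it suffices to check (14) for $u=\operatorname{sech}+v$, where $v$ is small and $H^1$-orthogonal to $\operatorname{sech}$ and $\operatorname{sech}'$. The substitution $t=\tanh y$ turns $v-v''=\lambda v\operatorname{sech}^2$ into the associated Legendre equation. Its eigenvalues are simple and equal $2,6,12,\dots$, and the first two belong to $\operatorname{sech}$ and $\operatorname{sech}'$. Hence $\int v^2\operatorname{sech}^2\le\|v\|^2/12$. The left side of (14) is then

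$$\|v\|^2-6\int v^2\operatorname{sech}^2+O(\|v\|^3)\ge\tfrac12\|v\|^2-O(\|v\|^3),$$

which proves (14).

For (13) we may assume $G(m)\le1$. Put $\psi=m^{3/4}$ and insert the best multiple of $\psi$ in (10). This gives

$$G(m)\ge\log\frac{\sqrt3}2-\log\langle\psi,K\psi\rangle.$$

Let $u=K\psi/\|K\psi\|_4$. Since $K\psi-(K\psi)''=2\psi$, we have $\langle\psi,K\psi\rangle=2\langle\psi,u\rangle^2/\|u\|^2$. By Cauchy–Schwarz,

$$\langle\psi,u\rangle^2\le\int\sqrt m\,u^2=1-\tfrac12\|\sqrt m-u^2\|_2^2 .$$

Therefore $\langle\psi,K\psi\rangle\le\sqrt3/2$, a bound valid for every probability density, and

$$G(m)\ge\log\frac{\|u\|^2}S+\frac12\|\sqrt m-u^2\|_2^2.$$

By (14) and $\|u\|_4=1$, the function $u^2$ is within $O(\sqrt{G(m)})$ of a translate of $w$ in $L^2$. This proves (13).

Next, $K\operatorname{sech}^3=\operatorname{sech}$. Hence $\frac34\operatorname{sech}^3(y)\operatorname{sech}^3(y')e^{-|y-y'|}$ has both marginals $w^2$. Inserting it in (9) gives $G(w^2)\le0$, so $G(w^2)=0$ and this coupling is $\nu_{w^2}$. Applying the bound $\sqrt3/2$ to the dilations of $w^2$, we see that

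$$s\mapsto\sqrt s\iint\operatorname{sech}^3(y)\operatorname{sech}^3(y')e^{-s|y-y'|}\,dy\,dy'$$

is maximal at $s=1$. Differentiation gives the last assertion. □

By (12), it follows that $G(m)\ge0$ if $|m|\le1$, and $G(m)\ge-(|m|-1)_+$ if $|m|\le2$. The next lemma shows that $G$ is nearly additive over distant pieces. Put

$$Q(m,r)=\sum_{i,j}e^{-|i-j|}\sqrt{m[i]\,r[j]}\le3\sqrt{|m|\,|r|}.$$

**Lemma 7** *For densities $m,r,s$, the following hold:*

*(i) $W(m+r)\le W(m)+W(r)$.*

*(ii) $G(m)+G(r)\le G(m+r)+2e^2Q(m,r)$.*

*(iii) If $s\le w^2(\cdot-a)$ for some $a$, and $m+s\le1$ on $\{s>0\}$, then $G(m+s)\le G(m)+4\sqrt{|s|}$.*

**PROOF.** For (i), use the coupling $\nu_m+\nu_r$, the bound $(m+r)^{\otimes2}\ge m^{\otimes2}+r^{\otimes2}$, and the log-sum inequality.

For (ii), insert $\varphi_m+\varphi_r$ in (10). The log-sum inequality gives

$$W(m+r)\ge W(m)+W(r)-2\langle\varphi_m,K\varphi_r\rangle .$$

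Now apply (11) and the superadditivity of $t\log t$.

For (iii), the coupling $s\otimes s/|s|$ and Cauchy–Schwarz give

$$W(s)\le-|s|\log|s|+2\int|y-a|\,s\le3\sqrt{|s|}.$$

The derivative of $t\log(3t/4)$ is at most $1$ on $(0,1]$. So adding $s$ raises the second term of $G$ by at most $|s|/2$, and (i) completes the proof. □

**Definition 8** *A plan is a nonnegative integrable function $c$ on $\mathbb R^2$ with finite second moments whose marginal densities satisfy $\rho_1,\rho_2\le2$. It is balanced if both marginals are indicators of intervals. Its energy and its excess are*

$$\mathcal E(c)=\int G(c(x,\cdot))\,dx+\int G(c(\cdot,y))\,dy,\qquad Z(c)=\int(\rho_1-1)_++\int(\rho_2-1)_+ .$$

*Its length $\Delta(c)$ is defined like $\mathcal E(c)$, with $\iint|y-y'|\,\nu_m$ in place of $G(m)$.*

We call the sections $c(x,\cdot)$ and $c(\cdot,y)$ columns and rows, and write $|c|$ for the total mass. Note that $\mathcal E\ge-Z$, and that $\Delta$ is finite by (11).

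**Lemma 9** *There is an absolute constant $\Lambda$ with the following properties.*

*(i) Let $\mu\in\mathcal S_L$ have finite $J$, and let $\gamma$ be the density of $C_\mu$. Then $c_\mu(x,y)=\gamma(x/L,y/L)/L$ is a balanced plan on $[0,L]^2$, and $\mathcal E(c_\mu)\le\Phi_L(\mu)$.*

*(ii) For every plan $c$ of mass $M>0$ and finite energy, there is a state $\mu$ with*

$$J(\mu)=\log\frac{4M}3+\frac{\mathcal E(c)-\Delta(c)}M,\qquad D(\mu)\le\frac{\Delta(c)+\Lambda Z(c)}{M^2}. \tag{15}$$

*There is also a balanced plan of mass $M$ with energy at most $\mathcal E(c)+\Lambda Z(c)$.*

**PROOF.** Let $(X,Y)$ have density $c/M$. Couple each column and each row with itself in any measurable way, and use these couplings to draw $Y'$ and $X'$. If $\nu_x$ is the coupling of column $x$, then

$$M\,I(X;Y)=\int c\log c+M\log M-\int\rho_1\log\rho_1-\int\rho_2\log\rho_2,$$

$$M\,I(Y;Y'\mid X)=\iiint\nu_x\log\frac{\nu_x}{c(x,\cdot)^{\otimes2}}+\int\rho_1\log\rho_1 .$$

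The rows give a third such formula. So the energy, computed with these couplings in place of the optimal ones, equals

$$M\Big(I(X;Y)+I(Y;Y'\mid X)+I(X;X'\mid Y)-\log\frac{4M}3+E|Y-Y'|+E|X-X'|\Big). \tag{16}$$

Dilating a state by the factor $L$ now gives

$$\mathcal E(c_\mu)\le L\big(J(\mu)-\log(4L/3)\big)+L^2D(\mu).$$

This proves (i). With $L=M$, it also shows that the last assertion of (ii) follows from (15).

To prove (15), take the optimal couplings. Apply the distribution function $F_X$ to $X,X'$ and $F_Y$ to $Y,Y'$. These maps are almost surely invertible, so (16) gives the formula for $J$. For $y<y'$ we have

$$M\big(F_Y(y')-F_Y(y)\big)\le y'-y+\int_y^{y'}(\rho_2-1)_+ .$$

By (11), Cauchy–Schwarz in $x$, and $\rho_2\le2$, the total mass that the column couplings give to pairs separated by a level $t$ is at most

$$4\sum_{i\le\lfloor t\rfloor\le j}e^{2-(j-i)}=:\Lambda .$$

Thus $M^2E|V-V'|$ is at most the column part of $\Delta(c)$ plus $\Lambda\int(\rho_2-1)_+$. Adding the same bound for rows gives (15). □

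The constant in our theorems is $\kappa=2\theta/3$, where

$$\theta=\liminf_{M\to\infty}\ \inf\{\mathcal E(c):c\text{ balanced},\ |c|=M\}. \tag{17}$$

By Lemma 9(ii), every sequence of plans with $|c_k|\to\infty$ satisfies

$$\liminf_k\big(\mathcal E(c_k)+\Lambda Z(c_k)\big)\ge\theta. \tag{18}$$

To see that $\theta<\infty$, take $c(x,y)=w^2(y-x)1_{[0,M]}(x)$. It has no excess, and $G$ vanishes on its columns. Its row $m$ at height $y$ satisfies $m+r=w^2(\cdot-y)$ for some $r\ge0$. Parts (ii) and (iii) of Lemma 7 give $G(m)=O(\min(|m|,|r|)^{1/2})$. This decays exponentially in the distance from $y$ to $\{0,M\}$, so $\mathcal E(c)$ is bounded in $M$.

## 4 Plans of bounded energy

The *bands* $b_\pm(x,y)=w^2(y\mp x)$ have $G=0$ on every column and every row. We show that a balanced plan of bounded energy resembles a band at most places. Put

$$\Xi_R=\{(x,y):\min(|x|,|y|)\le R\},$$

and write $c_k\to b_\pm$ if $\int_{\Xi_R}|c_k-b_\pm|\to0$ for every $R$.

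Let $c$ be balanced, with marginals carried by the closed intervals $T_1$ and $T_2$. Choose measurable minimizers $f(x)$ and $h(y)$ in (13) for its columns and rows, and set

$$A(x,y)=1_{T_1}(x)\,w(y-f(x)),\qquad B(x,y)=1_{T_2}(y)\,w(x-h(y)).$$

The *defect* $d(x)=\int\big[(\sqrt c-A)^2+(\sqrt c-B)^2\big]dy$ satisfies

$$\int_{\mathbb R}d(x)\,dx\le\mathcal E(c)/\alpha. \tag{19}$$

For a sequence of balanced plans $c_k$, we call points $x_k\in T_{1,k}$ *regular* if $\int_{x_k-R}^{x_k+R}d_k\to0$ for every $R$.

**Lemma 10** *Let $c_k$ be balanced plans whose masses are bounded away from zero, and let $x_k$ be regular. Along a subsequence, there are numbers $y_k$ such that $c_k(x_k+\cdot,y_k+\cdot)$ converges to $b_+$ or to $b_-$.*

**PROOF.** Assume $x_k=0$. We pass to subsequences without comment. For all $x$ in a set $\Omega$ of full measure, $\|A_k(x,\cdot)-B_k(x,\cdot)\|_2\to0$. The intervals $T_{1,k}$ contain a common nondegenerate interval. Choose $x_0\in\Omega$ in it, and translate in $y$ so that $f_k(x_0)=0$.

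Then $B_k(x_0,\cdot)\to w$ in $L^2$ and almost everywhere. So for almost every $y$ we have $y\in T_{2,k}$ eventually, and

$$|h_k(y)-x_0|\to|y|.$$

Since $|w'|\le2w$,

$$e^{-2|x-x_0|}B_k(x_0,\cdot)\le B_k(x,\cdot)\le e^{2|x-x_0|}B_k(x_0,\cdot). \tag{20}$$

Fix $x_1\in\Omega\setminus\{x_0\}$. By (20), $\langle A_k(x_1,\cdot),w\rangle$ is eventually bounded away from zero. Thus $x_1\in T_{1,k}$ and $f_k(x_1)$ is bounded, say $f_k(x_1)\to a$. As before, $|h_k(y)-x_1|\to|y-a|$ almost everywhere.

Subtracting the squares of the two limits shows that $h_k(y)-x_0$ converges to an affine function of $y$. Its modulus is $|y|$, so it is $y$ or $-y$. Dominated convergence, with the $L^2$-convergent majorant in (20), now gives $B_k\to w(x-x_0\mp y)$ in $L^2([-R,R]\times\mathbb R)$. The functions $\sqrt{c_k}$ have the same limit.

After one more translation in $y$, we obtain $c_k\to b_\pm$ in $L^1$ on vertical strips. On the strip $|y|\le R$, this implies $\int(b_\pm-c_k)_+\to0$. There $c_k$ has mass at most $2R$, which is the mass of $b_\pm$. Hence $\int(c_k-b_\pm)_+\to0$ on that strip as well. □

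**Corollary 11** *For each $a>0$, the energy is bounded away from zero on plans with $Z(c)=0$ and $|c|\ge a$. In particular, $\theta>0$.*

**PROOF.** By Lemma 9(ii), it suffices to consider balanced plans. If their energies tended to zero, the left endpoints of $T_{1,k}$ would be regular by (19). But the plans vanish to the left of these points, contradicting Lemma 10. □

Where a plan resembles a band, an exact band can be inserted at almost no cost. The complement of $\Xi_R$ consists of

$$\Gamma_R=\{x,y<-R\}\cup\{x,y>R\},\qquad\Gamma'_R=\{x<-R,\ y>R\}\cup\{x>R,\ y<-R\}.$$

**Lemma 12** *Let $c_k\to b_+$ be balanced plans of finite energy, and let $R\ge1$ be an integer. Let $\tilde c_k$ equal $c_k$ on $\Gamma_R$ and $b_+$ elsewhere, and let $c_k'=c_k1_{\Gamma_R'}$. Then*

$$\limsup_k\big[\mathcal E(\tilde c_k)+\Lambda Z(\tilde c_k)+\mathcal E(c'_k)-\mathcal E(c_k)\big]\le O(e^{-4R}),$$

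*with an absolute implied constant.*

**PROOF.** Drop the index $k$ and write $b=b_+$. The function $\tilde c$ is a plan, since $\tilde c\le c+b$ and $b$ decays exponentially outside $\Gamma_R$.

On a column with $|x|\le R$, the plan $\tilde c$ has mass one and $G=0$, the plan $c'$ vanishes, and $c$ has $G\ge0$. Such columns contribute at most zero. By the symmetries $(x,y)\mapsto(-x,-y)$ and $(x,y)\mapsto(y,x)$, it remains to treat the columns with $x<-R$.

Let $g$ equal $c$ on $\Gamma_R$, $\min(c,b)$ on $\Xi_R$, and $0$ on $\Gamma_R'$. Then

$$c=g+r+c',\qquad\tilde c=g+s,$$

where $r=(c-b)_+1_{\Xi_R}$ and $s=(b-c)_+1_{\Xi_R}+b1_{\Gamma_R'}$. Denote columns by a subscript $x$. Lemma 7 and $G(r_x)\ge0$ give

$$G(\tilde c_x)+\Lambda(|\tilde c_x|-1)_++G(c'_x)-G(c_x)\le(4+\Lambda)\sqrt{|s_x|}+2e^2Q(g_x,r_x)+2e^2Q(g_x+r_x,c'_x).$$

We integrate the three terms on the right over $x<-R$.

First,

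$$\sqrt{|s_x|}\le\Big(\int_{-R}^R(b-c)_+\,dy\Big)^{1/2}+\Big(\int_R^\infty b\,dy\Big)^{1/2}.$$

The first summand tends to zero in measure and has an exponentially decaying majorant, so its integral is $o(1)$. The integral of the second is $O(e^{-4R})$.

Second, $r_x$ is carried by $[-R,R]$, and the marginals of $g$ are at most one. Cauchy–Schwarz in $x$ bounds the integral of $Q(g_x,r_x)$ by $O(R\sqrt{|r|})=o(1)$.

Third, $g_x+r_x$ vanishes above $R$, and $c'_x$ vanishes below $R$. The same use of Cauchy–Schwarz bounds the last integral by

$$\sum_{i<R\le j}e^{-(j-i)}\Big(\int_{-\infty}^{-R}\int_j^{j+1}c\,dy\,dx\Big)^{1/2}.$$

By dominated convergence, this tends to the same sum with $b$ in place of $c$, which is $O(e^{-4R})$. □

**Proposition 13** *As $L\to\infty$, $\min_{\mathcal S_L}\Phi_L\to\theta$.*

**PROOF.** The lower bound follows from Lemma 9(i) and (17).

For the upper bound, take balanced plans with masses $M_k\to\infty$ and energies tending to $\theta$. By (19), some subinterval of $T_{1,k}$ of length $\sqrt{M_k}$ carries defect $O(M_k^{-1/2})$. The midpoints of these intervals are regular. Let $\eta>0$. After a translation and possibly a reflection, Lemmas 10 and 12 provide $R$ and a plan $\tilde c$ that equals $b_+$ off $\Gamma_R$ and satisfies

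$$\mathcal E(\tilde c)+\Lambda Z(\tilde c)\le\theta+\eta .$$

We lengthen its middle part. For $t\ge0$, let $c^t$ equal $\tilde c$ on $\{x,y<-R\}$, equal $\tilde c(x-t,y-t)$ on $\{x,y>R+t\}$, and equal $b_+$ elsewhere. Up to translations, $c^t$ has the columns and rows of $\tilde c$, together with a set of measure $t$ of new columns and of new rows, all equal to $w^2$.

By Lemma 6, $\mathcal E$ and $Z$ are unchanged, while the mass $M$ and the length $\Delta$ both grow by $t$. So $\Delta+\Lambda Z=M+q$, with $q$ independent of $t$. For large $L$, choose $t$ such that $M^2/(M+q)=L$ and $M/L\to1$. The state in (15) then lies in $\mathcal S_L$, and

$$J-\log\frac{4L}{3e}=\log\Big(1+\frac qM\Big)+\frac{\mathcal E+\Lambda Z-q}M\le\frac{\theta+\eta}M.$$

Since $\eta$ was arbitrary, the proof is complete. □

We can now identify the limit of the functionals $\Phi_L$.

**Theorem 14** *Let $C\in\mathfrak C$.*

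*(i) If $L_k\to\infty$, $\mu_k\in\mathcal S_{L_k}$ and $C_{\mu_k}\to C$, then $\liminf\Phi_{L_k}(\mu_k)\ge\theta N(C)$.*

*(ii) If $N(C)<\infty$, there are $\mu_L\in\mathcal S_L$ with $C_{\mu_L}\to C$ and $\Phi_L(\mu_L)\to\theta N(C)$.*

**PROOF.** For (i), we may assume that $\Phi_{L_k}(\mu_k)$ has a finite limit. The plans $c_k=c_{\mu_k}$ then have bounded energy. Write $L=L_k$.

*Step 1: $C$ is a shuffle.* For an integer $j\in[0,L]$, let $\ell_j$ be an affine function of slope $\pm1$ that minimizes

$$\eta_j=\int_{j-1}^{j+1}\!\int\big|c_k(x,y)-w^2(y-\ell_j(x))\big|\,dy\,dx .$$

For every $\eta>0$ there are $R,\tau>0$ such that $\int_{j-R}^{j+R}d_k\le\tau$ implies $\eta_j\le\eta$; otherwise Lemma 10 would fail. By (19), the number of $j$ with $\eta_j>\eta$ is therefore bounded uniformly in $k$.

The distance $\|w^2-w^2(\cdot-t)\|_1$ is at least a constant times $\min(|t|,1)$. Compare $\ell_j$ and $\ell_{j+1}$ over $[j,j+1]$. We find a small absolute $\eta_*>0$ with this property: if $\eta_j,\eta_{j+1}\le\eta\le\eta_*$, then the two lines are parallel and differ by $O(\eta)$.

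Along a subsequence, the points $j/L$ with $\eta_j>\eta_*$ accumulate only at a finite set $F_0$. Let $[s,t]\subset(0,1)\setminus F_0$. For large $k$, all lines $\ell_j$ with $j\in[sL,tL]$ are parallel, and consecutive ones differ by $O(1)$. For every $\eta$, all but boundedly many of these differences are $O(\eta)$. Their absolute values thus sum to $o(L)$. Each line passes within $O(1)$ of $[0,L]^2$. After rescaling by $1/L$ and passing to a subsequence, the lines therefore converge to a single line.

In the strip at $j$, the mass of $c_k$ farther than $\sqrt L$ from $\ell_j$ is at most $\eta_j+o(1)$. These bounds also sum to $o(L)$. So over $(s,t)$, the copula $C$ is carried by one line of slope $\pm1$. The same then holds over each component of $(0,1)\setminus F_0$. Since the second marginal is uniform, the vertical projections of these segments cannot overlap. Hence $C$ is a shuffle.

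*Step 2: each piece costs $\theta$.* For $N(C)=1$ this is (18). Otherwise, let $\Sigma_1,\dots,\Sigma_N$ be the segments of a minimal representation, with mutual distances at least $4\zeta>0$. Fix one segment $\Sigma_l$ and put $\delta(z)=\operatorname{dist}(z,L\Sigma_l)$. For $t\in[\zeta L,2\zeta L]$, split $c_k$ into its parts on $\{\delta<t\}$ and $\{\delta\ge t\}$.

Consider $Q$ for these two parts on a column or a row. If the term with indices $i,j$ is nonzero, then $|\delta-t|\le|i-j|+1$ on both unit intervals. Using $2\sqrt{ab}\le a+b$, we see that the integral of $Q$ over all columns and rows is

$$O\Big(\int c_k\,e^{-|\delta-t|/2}\Big).$$

The average of this bound over $t$ is

$$O\Big(\frac1{\zeta L}\int_{\{\zeta L/2\le\delta\le3\zeta L\}}c_k+\frac1\zeta e^{-\zeta L/4}\Big).$$

This tends to zero, because the closed set $\{\zeta/2\le\operatorname{dist}(\cdot,\Sigma_l)\le3\zeta\}$ has no mass under $C$.

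For each $l$, choose $t$ for which the error is $o(1)$, and let $c_k^l$ be the part of $c_k$ on $\{\delta<t\}$. These parts are disjoint. Remove them one at a time, using Lemma 7(ii) and the monotonicity of $Q$. The remainder has nonnegative energy, so

$$\sum_{l=1}^N\mathcal E(c_k^l)\le\mathcal E(c_k)+o(1).$$

Each $c_k^l$ has no excess, and its mass tends to infinity. Now (18) and Lemma 9(i) prove (i).

*Step 3: proof of (ii).* By (i) and Proposition 13, the copulas of minimizers of $\Phi_L$ accumulate only at $C^\pm$. The reflection $V\mapsto1-V$, $V'\mapsto 1-V'$ preserves $J$ and $D$. So there are minimizers $\mu_L^\pm$ whose copulas converge to $C^\pm$.

Let the pieces of $C$ be diagonals of squares with sides $p_1,\dots,p_N$. In square $l$, place a scaled copy of $\mu^\pm_{p_lL}$ with weight $p_l$, taking the sign from the slope. Write $J_l$ and $D_l$ for its values before scaling. The index $l$ is a function of $U$ and also of $V$. So the resulting state has

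$$J=-\sum p_l\log p_l+\sum p_lJ_l,\qquad D=\sum p_l^2D_l\le\frac1L.$$

Its copula converges to $C$, and $\Phi_L=\sum_l\Phi_{p_lL}(\mu_{p_lL}^\pm)\to N\theta$. □

## 5 The typical form of mutual complete dependence

We now return to permutations. Recall that $\kappa=2\theta/3\in(0,\infty)$, with $\theta$ given by (17).

**Theorem 15** *The following assertions hold.*

*(i) For every $\varepsilon\in(0,1)$ the limit below exists, and as $\varepsilon\to0$,*

$$-\lim_{n\to\infty}\frac1n\log\Pr(\omega_n^2\ge1-\varepsilon)=\log\frac2{e\varepsilon}+\kappa\varepsilon+o(\varepsilon).$$

*(ii) For every closed set $F\subset\mathfrak C$,*

$$\limsup_{\varepsilon\to0}\limsup_{n\to\infty}\frac1{n\varepsilon}\log\Pr\nolimits_\varepsilon(C_\pi\in F)\le-\kappa\inf_{C\in F}\big(N(C)-1\big).$$

*(iii) For every open set $O\subset\mathfrak C$,*

$$\liminf_{\varepsilon\to0}\liminf_{n\to\infty}\frac1{n\varepsilon}\log\Pr\nolimits_\varepsilon(C_\pi\in O)\ge-\kappa\inf_{C\in O}\big(N(C)-1\big).$$

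**PROOF.** By (8), $J=\log\frac2{e\varepsilon}+\frac{2\varepsilon}3\Phi_L$. So (i) follows from Corollary 4 and Proposition 13.

By Corollary 4, the inner limit in (ii) is at most

$$-\frac23\Big(\inf\{\Phi_L(\mu):\mu\in\mathcal S_L,\ C_\mu\in F\}-\min_{\mathcal S_L}\Phi_L\Big).$$

Since $F$ is compact, Theorem 14(i) and Proposition 13 give (ii). The inner limit in (iii) is at least the same expression with $O$ in place of $F$, and Theorem 14(ii) applies. □

**Corollary 16** *For every $\eta>0$ and all sufficiently small $\varepsilon$,*

$$\Pr\nolimits_\varepsilon\Big(\min_\pm\|C_\pi-C^\pm\|_\infty\ge\eta\Big)\le e^{-\kappa n\varepsilon/2}\qquad\text{for all large }n.$$

**PROOF.** On this closed set of copulas, $N\ge2$. □

The next theorem gives the size and the law of the deviations from monotonicity. Let $\bar\pi(i)=n+1-\pi(i)$.

**Theorem 17** *Let $\eta>0$, and let $\varepsilon$ be sufficiently small. With $\Pr_\varepsilon$-probability tending to one as $n\to\infty$, there is $\tau\in\{\pi,\bar\pi\}$ such that the empirical distribution of*

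$$\frac{3\,(\tau(i)-i)}{2n\varepsilon},\qquad i=1,\dots,n,$$

*is within Lévy distance $\eta$ of the law with density $\frac34\operatorname{sech}^4$.*

**PROOF.** For fixed $L$, the laws of $L(V-U)$ and $L(1-V-U)$ depend continuously on $\mu$. By Corollary 4, it therefore suffices to consider minimizers $\mu_k$ of $\Phi_{L_k}$ with $L_k\to\infty$. After passing to a subsequence and reflecting if necessary, $C_{\mu_k}\to C^+$. The plans $c_k=c_{\mu_k}$ satisfy $\mathcal E(c_k)\to\theta$. We shall prove that

$$\frac1{L_k}\int_0^{L_k}\!\!\int|c_k-b_+|\,dy\,dx\to0, \tag{21}$$

which implies that $L_k(V-U)$ converges in law to the density $w^2$.

Let $x_k$ be regular, with $x_k/L_k\to s\in(0,1)$, and take $y_k$ from Lemma 10. Suppose first that the band is $b_+$, and apply Lemma 12 at $(x_k,y_k)$. Convergence to the band implies $|\tilde c_k|\to\infty$. So (18) gives

$$\limsup_k\mathcal E(c_k')=O(e^{-4R}).$$

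By Corollary 11, $\limsup_k|c_k'|\to0$ as $R\to\infty$.

Convergence to the band also forces $y_k\in[0,L_k]$ eventually. Since the marginals are uniform,

$$x_k-y_k=\int_{\{x<x_k,\,y>y_k\}}c_k-\int_{\{x>x_k,\,y<y_k\}}c_k .$$

The parts of these integrals within the translated set $\Xi_R$ have equal finite limits, by the symmetry of $b_+$. The remaining parts have total mass $|c'_k|$. Hence both integrals are bounded, and $x_k-y_k\to0$.

If the band were $b_-$, the reflected argument would give $x_k+y_k-L_k\to0$, and the mass of $c_k$ on $\{x<x_k,\ y<y_k\}$ would be bounded. But $C_{\mu_k}\to C^+$ makes this mass asymptotic to $L_k\min(s,1-s)$. So this case does not occur, and $c_k(x_k+\cdot,x_k+\cdot)\to b_+$ along a subsequence.

Now fix $\beta>0$, and consider the integers $j\in[\beta L_k,(1-\beta)L_k]$ with

$$\int_j^{j+1}\!\!\int|c_k-b_+|\,dy\,dx>\beta .$$

If their number were unbounded, (19) would let us select a regular sequence among them, contradicting the preceding paragraph. The upper limit in (21) is therefore $O(\beta)$, and $\beta$ was arbitrary. □

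**Remark 18** Theorems 15 and 17 and Corollary 16 also hold, with the same $\kappa$, for the smaller event

$$\min\big(\xi_n(\pi),\xi_n(\pi^{-1})\big)\ge1-\varepsilon .$$

Replace $\mathcal S_L$ by the subset on which each summand of $D$ is at most $1/(2L)$. Only the construction in Proposition 13 needs a change. The quantity $\mathcal E(\tilde c)+\Lambda Z(\tilde c)$ is a sum of two terms, each determined by one quadrant of $\Gamma_R$. Keep the quadrant with the smaller term, and replace the other by the image of the first under $(x,y)\mapsto(-y,-x)$. The sum does not increase. The new plan has a symmetry exchanging rows and columns, so the two bounds added at the end of the proof of Lemma 9 are equal.

## 6 Examples and comparisons

We apply Theorem 15 to the constructions that separate $\omega$ from $\sigma$, and then compare it with the one-sided problem.

**Example 19** For $0<t<\frac12$, let $C$ be carried by the diagonal over $[t,1-t]$ and by the antidiagonal elsewhere. This is Example 16 in the preprint version of [20], where $\omega=1$ although $\sigma<1$. It has $N(C)=3$, so its rate is $2\kappa$ for every such $t$. The tent-shaped copulas of Example 15 there, with an interior peak, are not shuffles and have infinite rate. So has every m.c.d. copula that is not a shuffle.

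**Example 20** A shuffle with $N\ge2$ pieces gives mass $1/N$ to some square of side $1/N$. The copula $P$ gives that square mass $1/N^2$, so $\|C-P\|_\infty\ge1/(8N)$. This bound also holds for $N=1$. Therefore

$$\limsup_{\varepsilon\to0}\limsup_{n\to\infty}\frac1{n\varepsilon}\log\Pr\nolimits_\varepsilon\big(\|C_\pi-P\|_\infty\le\eta\big)\le-\kappa\Big(\frac1{8\eta}-1\Big).$$

The imitation of independence found in [12] thus has a cost that grows at least inversely with the tolerance $\eta$.

With only one direction constrained, this imitation is the typical behavior.

**Proposition 21** *Fix $\varepsilon\in(0,1)$. Conditionally on $\xi_n(\pi)\ge1-\varepsilon$, the copula $C_\pi$ converges in probability to $P$. Moreover, as $\varepsilon\to0$,*

$$-\lim_{n\to\infty}\frac1n\log\Pr\big(\xi_n(\pi)\ge1-\varepsilon\big)=\log\frac3{2e\varepsilon}+o(1).$$

**PROOF.** As in Corollary 4, we must minimize $J$ subject to $E|V-V'|\le\varepsilon/3$. By the chain rule,

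$$J\ge I(V;U,V')=I(V';U,V)\ge I(V;V').$$

Equality holds when $U$, $U'$ and $(V,V')$ are independent. So under a minimizing state, $(V,V')$ minimizes $I(V;V')$ among pairs with uniform marginals that meet the constraint.

This problem is convex and strictly feasible. Its solution therefore minimizes $I(V;V')+\beta E|V-V'|$ for some $\beta\ge0$. By the theorem quoted after Definition 5, it has an almost everywhere positive density. Equality in the display means that the conditional law of $U$ given $(V,V')$ is a function of $V$ alone, and also of $V'$ alone. By positivity it is constant, so $C_\mu=P$.

The Laplace law maximizes differential entropy for a given mean modulus. Hence $I(V;V')\ge-\log(2e\varepsilon/3)$. Conversely, let $T$ be an independent Laplace variable with $E|T|=\varepsilon/3$, and obtain $V'$ by reflecting $V+T$ into $[0,1]$. Then $V'$ is uniform and $|V-V'|\le|T|$. Given $V$ and $\lfloor V+T\rfloor$, it is an isometric image of $T$. So

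$$I(V;V')\le-\log(2e\varepsilon/3)+H(\lfloor V+T\rfloor),$$

and the last term tends to zero with $\varepsilon$. □

Combining Proposition 21 with Theorem 15(i) and Remark 18 gives the limiting price of making complete dependence mutual:

$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\Pr\big(\xi_n(\pi^{-1})\ge1-\varepsilon\ \big|\ \xi_n(\pi)\ge1-\varepsilon\big)^{1/n}=\frac34 .$$
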